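# The Learnability Problem for Automatic Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class is automatic if membership is decided by a finite automaton that reads an instance and the description of a concept in parallel. The learnability problem asks whether such a class has finite VC dimension (PAC learning) or finite Littlestone dimension (online learning). We show that both questions are decidable, in polynomial time for deterministic automata. We also classify the possible growth rates: on words of length $\ell$, each dimension is bounded, $\Theta(\log \ell)$, or $\Theta(\ell)$. Decidability extends to classes given by Büchi automata.

## 1 Introduction

The difficulty of learning a concept class is governed by two combinatorial parameters. The VC dimension determines how many examples a PAC learner needs [7]. The Littlestone dimension is the optimal mistake bound of an online learner [16], and its finiteness also characterizes learnability under approximate differential privacy [1]. One would therefore like to read these parameters off a description of the class. If the description is an arbitrary program, even their finiteness is undecidable [9].

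In this paper, we study descriptions with finite memory. An *automatic* concept class is given by a finite automaton that scans an instance $x$ and a parameter $y$ letter by letter, and accepts if $x$ belongs to the concept $y$. Examples are conjunctions, parities, Hamming balls of a fixed radius, and all families of sets of integers that are first-order definable from addition and bitwise operations.

For a fixed $d$, standard automata constructions decide whether either dimension is at least $d$. Hence, finiteness is semi-decidable. What has been missing is a certificate for *infinite* dimension. Ordinary pumping does not give one, because a shattered set of size $d$ involves $d\,2^d$ runs of the automaton, whose joint state space grows with $d$. To our knowledge, decidability was open for both dimensions.

In Section 3, we describe four patterns in the transition graph, each made of at most nine paths, that force a dimension to grow. In Section 4, we show that these patterns are the only sources of growth, and that they determine the rate. In particular, rates such as $\log\log\ell$, $\log^2\ell$, and $\sqrt\ell$ are impossible. Exactly the following six combinations occur.

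| VC | Littlestone | Example on words of length $\ell$ |
|---|---|---|
| $O(1)$ | $O(1)$ | singletons |
| $O(1)$ | $\Theta(\log\ell)$ | thresholds in unary |
| $O(1)$ | $\Theta(\ell)$ | thresholds in binary |
| $\Theta(\log\ell)$ | $\Theta(\log\ell)$ | single coordinates |
| $\Theta(\log\ell)$ | $\Theta(\ell)$ | union of the previous two classes |
| $\Theta(\ell)$ | $\Theta(\ell)$ | parities |

In Section 5, we turn the classification into decision procedures.

### 1.1 Related work

Caro showed that finiteness of the VC dimension and of the Littlestone dimension is undecidable for computable classes [9]. For finite classes given by circuits, Schaefer showed that deciding the VC dimension is $\Sigma_3^p$-complete [19]. Jain, Luo, and Stephan studied automatic classes in the model of identification in the limit [14].

Finite Littlestone dimension corresponds to stability in model theory [10]. The closest result we know of is due to Hawthorne, who characterized the automatic sets $A\subseteq\mathbb Z$ for which the particular relation $x+y\in A$ is stable [11]. Our criteria apply to all automatic relations.

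Infinite homogeneous configurations in automatic relations can be detected with Ramsey quantifiers [6]. This does not decide our problem. For instance, comparing words of equal length yields arbitrarily long finite chains of thresholds, but no infinite one.

Tesson and Thérien used syntactic monoids to classify the communication complexity of regular languages [20]. We also work with this monoid, but communication complexity does not determine the dimensions: equality needs linear deterministic communication and has Littlestone dimension one.

Our Lemma 4 combines known ideas from learning theory. It uses the potential of Littlestone's optimal algorithm [16], the halving of the number of shattered sets by Alon et al. [2], and the encoding of a label sequence by a learner's mistakes by Ben-David et al. [5]. Its part (b) is related to the independence lemmas of Kerr and Li [15].

## 2 Preliminaries

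Logarithms are to base two. A *table* is a function $\chi\colon X\times Y\to C$ from rows and columns to a finite set of colors. A concept class is a table with colors $0$ and $1$, whose rows are the instances and whose columns are the concepts. For $w\in\{0,1\}^n$, we write $w_{<i}$ for $w_1\cdots w_{i-1}$.

**Definition 1 (Trees and ladders).** Let $\tau=((P_1,Q_1),\dots,(P_n,Q_n))$ be a sequence of pairs of colors. A *$\tau$-tree* consists of rows $x_\sigma$ for $\sigma\in\{0,1\}^{<n}$ and columns $y_w$ for the *leaves* $w\in\{0,1\}^n$ such that, for every leaf $w$ and every *level* $i\le n$,
$$\chi(x_{w_{<i}},y_w)=\begin{cases}P_i&\text{if }w_i=1,\\ Q_i&\text{if }w_i=0.\end{cases}$$
The tree is *flat* if $x_\sigma$ depends only on the length of $\sigma$. If all pairs equal $(P,Q)$, we speak of a *$(P,Q)$-tree of depth $n$*.

A *$(P,Q)$-ladder of length $n$* consists of rows $x_1,\dots,x_n$ and columns $y_1,\dots,y_n$ with $\chi(x_i,y_j)=P$ for $i<j$ and $\chi(x_i,y_j)=Q$ for $i>j$.

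We allow $P=Q$, as well as repeated rows and columns. The *Littlestone dimension* of a concept class is the supremum of the depths of its $(1,0)$-trees. The *VC dimension* is the same supremum over flat trees.

**Proposition 1 ([4]; [12], see also [3]).**

1. If the transpose of a class has VC dimension $d\ge1$, then the class has VC dimension at least $\lfloor\log d\rfloor$.
2. A class with a $(1,0)$-ladder of length $n$ has Littlestone dimension at least $\log n-O(1)$. For every $n$, every class of sufficiently large Littlestone dimension has such a ladder.

Next, we define the classes under study.

**Definition 2 (Automatic concept class).** Let $\mathcal A$ be a finite automaton over an alphabet $\Sigma\times\Gamma$. The class $\mathcal C_\ell$ has rows $\Sigma^\ell$ and columns $\Gamma^\ell$. Its entry $(x,y)$ is $1$ if and only if $\mathcal A$ accepts $(x_1,y_1)\cdots(x_\ell,y_\ell)$. We write $\mathrm{vc}(\ell)$ and $\mathrm{ld}(\ell)$ for the largest VC dimension and the largest Littlestone dimension among $\mathcal C_0,\dots,\mathcal C_\ell$.

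Counting columns gives $\mathrm{vc}(\ell)\le\mathrm{ld}(\ell)\le\ell\log|\Gamma|$.

**Problem 1 (Learnability problem).** Given $\mathcal A$, is $\mathrm{vc}$ bounded? Is $\mathrm{ld}$ bounded?

Automatic classes are often defined on words of arbitrary lengths, where the shorter word is padded with blanks [14]. To cover this case, let the automaton reject wrongly padded words and ignore trailing pairs of blanks. Then $\mathcal C_\ell$ is the restriction of the class to words of length at most $\ell$, with additional all-zero rows and columns. These change each dimension by at most one. Thus, Problem 1 asks whether the whole class has finite dimension.

Until Section 5, the automaton $\mathcal A$ is deterministic, complete, and minimal. For a row word $x\in\Sigma^*$ and a column word $y\in\Gamma^*$ of the same length, the *value* $[x,y]$ is the map on states induced by reading the pair. We write $s[x,y]$ for the image of the state $s$. The values form a finite monoid $M$, with $[x,y][x',y']=[xx',yy']$.

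For $p,q\in M$, we write $p\sim q$ if $MpM=MqM$ (Green's relation $\mathcal J$). We let $H(p)$ be the set of all $q$ with $qM=pM$ and $Mq=Mp$.

**Proposition 2 (see [17]).** In a finite monoid, the following hold.

1. If $pq\sim p$, then $pqM=pM$. If $pq\sim q$, then $Mpq=Mq$.
2. If $p\sim q\sim pq$, then $p\sim e$ for some idempotent $e$.
3. If $e$ is idempotent, then $H(e)$ is a group with identity $e$. If moreover $p\sim e$, then there are $\alpha,\beta\in M$ such that $q\mapsto\alpha q\beta$ is a bijection from $H(p)$ to $H(e)$.

## 3 Lower bounds

In this section, we introduce the patterns. The letters $a,b$ denote row words and $c,d$ denote column words. All words in one pattern have the same length.

**Definition 3 (Patterns).** A *switch* consists of states $s,s_0,s_1$ with $s_0\ne s_1$ and words $a_0,a_1,b,a'_0,a'_1,c_0,c_1$ such that, for all $j,k\in\{0,1\}$,
$$s[a_j,c_j]=s,\qquad s[b,c_j]=s_j,\qquad s_k[a'_j,c_j]=s_k .$$

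- A *search pattern* is a switch with $a_0=a_1$ or $a'_0=a'_1$.
- An *index pattern* is a switch with $a_0=a_1$ and $a'_0=a'_1$.
- A *dual index pattern* is an index pattern of the transposed automaton, in which $\Sigma$ and $\Gamma$ exchange roles.
- A *ladder pattern* consists of states $s,s'_0,s'_1,s_0,s_1$ with $s_0\ne s_1$ and words $a,b,a',c,d,c'$ such that
$$\begin{aligned}
s[a,c]&=s, & s_0[a',c']&=s_0, & s_1[a',c']&=s_1,\\
s[b,c]&=s'_1, & s'_1[a',c]&=s'_1, & s'_1[a',d]&=s_1,\\
s[a,d]&=s'_0, & s'_0[a,c']&=s'_0, & s'_0[b,c']&=s_0 .
\end{aligned}$$

**Lemma 1.** An index pattern implies $\mathrm{vc}(\ell)=\Omega(\ell)$, and a dual index pattern implies $\mathrm{vc}(\ell)=\Omega(\log\ell)$. A search pattern implies $\mathrm{ld}(\ell)=\Omega(\ell)$, and a ladder pattern implies $\mathrm{ld}(\ell)=\Omega(\log\ell)$.

*Proof.* By minimality, some pair of words leads from the initial state to $s$, and some pair is accepted from exactly one of $s_0,s_1$. We attach these as a prefix and a suffix to all rows and columns below.

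Given a switch and $w\in\{0,1\}^n$, let $y_w=c_{w_1}\cdots c_{w_n}$. Read together with $y_w$, the row
$$a_{w_1}\cdots a_{w_{i-1}}\;b\;a'_{w_{i+1}}\cdots a'_{w_n}$$
leads from $s$ to $s_{w_i}$. If $a'_0=a'_1$, this row depends only on $w_{<i}$, so we obtain a tree of depth $n$ on words of length $O(n)$. If $a_0=a_1$, we obtain such a tree by querying the bits in reverse order. If both equalities hold, the tree is flat. The claim for dual index patterns follows from Proposition 1(1).

Given a ladder pattern, let $x_i=a^{i-1}b(a')^{n-i}$ and $y_j=c^{j-1}d(c')^{n-j}$. This pair leads from $s$ to $s_1$ if $i<j$, and to $s_0$ if $i>j$. Now apply Proposition 1(2). ∎

For the converse, we will find patterns through inequalities in $M$.

**Lemma 2.** Let all words below have the same length.

1. Suppose that $e=[a_0,c_0]=[a_1,c_1]$ and $f=[a'_0,c_0]=[a'_1,c_1]$ are idempotent, and that $e[b,c_0]f\ne e[b,c_1]f$. If $a_0=a_1$ or $a'_0=a'_1$, then $\mathcal A$ has a search pattern. If both hold, it has an index pattern.
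2. Suppose that $e=[a,c]$, $f=[a',c']$, $e_1=[a',c]$, and $e_0=[a,c']$ are idempotent, and that
$$e\,[b,c]\,e_1\,[a',d]\,f\ \ne\ e\,[a,d]\,e_0\,[b,c']\,f .$$
Then $\mathcal A$ has a ladder pattern.

*Proof.* In both cases, choose a state on which the two sides differ. Let $s$ be its image under $e$, and let $s_0,s_1$ be its images under the two sides, numbered as required by Definition 3. Then $e$ fixes $s$, and $f$ fixes $s_0$ and $s_1$.

For (1), replace $a_j,b,a'_j,c_j$ by $a_ja_0,\ ba'_0,\ a'_ja'_0,\ c_jc_0$. The new words form a switch, and the assumed equalities between words are preserved.

For (2), replace $a,b,a',c,d,c'$ by $aa,\ ba',\ a'a',\ cc,\ dc',\ c'c'$, and let $s'_1=s[b,c]e_1$ and $s'_0=s[a,d]e_0$. ∎

## 4 Upper bounds

In this section, we prove that Lemma 1 is tight. We consider trees and ladders in the tables $(x,y)\mapsto[x,y]$, where all words of one tree or ladder have the same length.

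If a dimension grows too fast, then some pair of distinct values $(p,q)$ has large trees or ladders. In the absence of a pattern, we can cut the words into three parts so that the middle part contributes equally to $p$ and $q$. The difference between $p$ and $q$ must then already arise in a prefix or a suffix. An extremal choice of $(p,q)$ leads to a contradiction. We begin with this last step, which is common to all four bounds.

### 4.1 Splits

Let $\Pi\subseteq M\times M$ be symmetric. We call a pair $(p,q)\in\Pi$ *proper* if $p\ne q$ and $p\not\sim1$.

**Definition 4 (Split).** Consider factorizations
$$p=p_0\,u\,p_1,\qquad q=q_0\,u\,q_1,\qquad (p_0,q_0),(p_1,q_1)\in\Pi,\quad u\in M. \tag{1}$$
They form a *left split* of $(p,q)$ if $p_0\not\sim p$ and $p_0u\sim p$. They form a *right split* if $p_1\not\sim p$ and $up_1\sim p$.

Let $[x,y]=p\not\sim1$. The *left critical position* of $(x,y)$ is the last position of the shortest prefix whose value is $\sim p$. The *right critical position* is the first position of the shortest such suffix.

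Suppose that the factorization of $p$ in (1) comes from cutting $(x,y)$ into three parts, and that the middle part contains the left (right) critical position. Then (1) is a left (right) split. Our constructions of splits use no other property of critical positions, so they treat both sides at once.

**Lemma 3.** Suppose that

1. for every $(p,q)\in\Pi$ there are words with $[a,c]=[a,d]=[b,c]=p$ and $[b,d]=q$,
2. every proper pair has a left split and a right split, and
3. $\Pi$ contains a pair of distinct values.

Then $\mathcal A$ has both an index pattern and a ladder pattern.

*Proof.* Choose $(p,q)\in\Pi$ with $p\ne q$ such that $|MpM|+|MqM|$ is maximal. We claim that $q\in pM$ and that $p\sim e$ for an idempotent $e$. If $p\sim1$, this holds by Proposition 2(1).

Otherwise, take a left split. Since $Mp_0M\supsetneq MpM$ and $Mq_0M\supseteq MqM$, maximality gives $p_0=q_0$. By Proposition 2(1), $p_0uM=pM$, and hence $q=p_0uq_1\in pM$. Moreover, $p_1\ne q_1$ because $p\ne q$. So maximality gives $p_1\sim p$. Now $p_0u$, $p_1$, and their product are all equivalent to $p$, and Proposition 2(2) provides $e$.

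Right splits give $q\in Mp$ in the same way. Applying both arguments to $(q,p)$ as well, we obtain $q\in H(p)$.

By Proposition 2(3), there are $\alpha,\beta$ such that $\alpha p\beta$ and $\alpha q\beta$ are distinct elements of the group $H(e)$. After multiplying $\beta$ on the right by the group inverse of $\alpha p\beta$, we may assume that $\alpha p\beta=e$ and $\alpha q\beta=h\ne e$. Attach a prefix of value $\alpha$ and a suffix of value $\beta$ to the words from assumption 1. This yields words with
$$[a,c]=[a,d]=[b,c]=e,\qquad [b,d]=h=ehe .$$
Lemma 2(1) applies with $a_j=a'_j=a$ and $(c_0,c_1)=(c,d)$. Lemma 2(2) applies with the rows $(a,b,a)$ and the columns $(d,c,c)$. In both cases, the two sides are $e$ and $h$. ∎

### 4.2 Extracting trees

The next lemma does not involve automata. It starts from a tree whose two labels are refined into several colors, and finds trees with exact colors.

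**Lemma 4.** Let $C_0,C_1$ be disjoint subsets of a finite color set $C$, and let $\gamma>0$. There is an $\varepsilon>0$ such that the following holds for all large $n$.

Let $W\subseteq\{0,1\}^n$ with $|W|\ge2^{(1-\varepsilon)n}$. Consider a table with rows $x_\sigma$ for $\sigma\in\{0,1\}^{<n}$ and columns $y_w$ for $w\in W$, such that $\chi(x_{w_{<i}},y_w)\in C_{w_i}$ for all $w\in W$ and $i\le n$. Then there are $w\in W$, a set $I$ of at least $(1-\gamma)n$ levels, and pairs $\pi_i\in C_1\times C_0$ for $i\in I$ such that

- (a) both colors of $\pi_i$ occur in the row $x_{w_{<i}}$, and one of them is $\chi(x_{w_{<i}},y_w)$;
- (b) the table has a $\pi_i$-tree of depth at least $\varepsilon n$;
- (c) the table has a $(\pi_i,\pi_j,\pi_k)$-tree for all $i<j<k$ in $I$.

If $x_\sigma$ depends only on $|\sigma|$ (the flat case), then the trees in (b) and (c) can be chosen flat.

*Proof.* In the flat case, there are $n$ rows, and "tree" means flat tree throughout this proof. Let $\varepsilon\le1/2$. Call $\pi\in C_1\times C_0$ *shallow* if there is no $\pi$-tree of depth at least $\varepsilon n$.

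*Weights.* We assign two kinds of integer weights to a set $V$ of columns. All trees below must take their columns from $V$, and all weights are zero if $V=\emptyset$.

- For each sequence $\tau$ of at most three pairs from $C_1\times C_0$, let $A_\tau(V)$ be $1$ if there is a $\tau$-tree and $0$ otherwise. In the flat case, let it instead be the number of tuples of rows that carry a $\tau$-tree. For the empty sequence, the weight is $1$ whenever $V\neq\emptyset$.
- For each shallow $\pi$, let $B_\pi(V)=2^d$, where $d$ is the largest depth of a $\pi$-tree. In the flat case, let it instead be the number of sets of rows that carry a $\pi$-tree, including the empty set.

All weights are monotone in $V$. Let $V|_{x,P}$ consist of the columns in $V$ that have color $P$ in row $x$. Call $P$ *safe* for $(V,x)$ if every weight that is positive on $V$ retains more than half of its value on $V|_{x,P}$. In particular, a safe color occurs in row $x$ if $V\neq\emptyset$.

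Suppose that $V\ne\emptyset$ and that both colors of $\pi=(P,Q)\in C_1\times C_0$ are safe for $(V,x)$. We make two observations.

(i) *The pair $\pi$ is not shallow.* Assume otherwise. In the general case, both $V|_{x,P}$ and $V|_{x,Q}$ have a $\pi$-tree of the maximal depth for $V$. Joining them at the root $x$ gives a deeper one. In the flat case, a set of rows counted for either restriction is counted for $V$ and does not contain $x$. If it is counted for both, then its union with $\{x\}$ is also counted for $V$. Hence $B_\pi(V)\ge B_\pi(V|_{x,P})+B_\pi(V|_{x,Q})$, contradicting safety.

(ii) *If $\tau$ has length at most two and $A_\tau(V)>0$, then $A_{\pi\tau}(V)>0$.* Indeed, both restrictions have a $\tau$-tree, and we join these at the root $x$. In the flat case, both restrictions retain more than half of the tuples, so we can use the same tuple for both.

*Following a leaf.* For $w\in W$, start with the set $V_1$ of all columns. At level $i$, let $x=x_{w_{<i}}$ and $P=\chi(x,y_w)$. If $P$ is safe for $(V_i,x)$, let $V_{i+1}=V_i$. Otherwise, let $V_{i+1}=V_i|_{x,P}$ and call the level an *update*. We always have $y_w\in V_i$.

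Let $\eta$ be the binary entropy function. Initially, $A_\tau\le n^3$ and $B_\pi\le2^{\eta(\varepsilon)n}$. Every update reduces a positive weight to at most half. So there are at most $|C|^2\eta(\varepsilon)n+O(\log n)$ updates. For large $n$, this is at most $\delta n$, where $\delta=2|C|^2\eta(\varepsilon)$.

Call a level *open* if it is not an update and both $C_0$ and $C_1$ contain a safe color. We can reconstruct $w$, level by level, from the list of updates with their colors and from the bits at the open levels. Indeed, at every other level, only $C_{w_i}$ contains a safe color. Thus, for $\delta\le 1/2$, the number of $w$ with fewer than $(1-\gamma)n$ open levels is at most
$$2^{\eta(\delta)n}\cdot|C|^{\delta n}\cdot2^{(1-\gamma)n+1}.$$
For small $\varepsilon$ and large $n$, this is less than $|W|$.

Hence some $w\in W$ has at least $(1-\gamma)n$ open levels. Let $I$ be the set of these levels. Let $\pi_i$ consist of the actual color at level $i$ and a safe color from the other class. Then (a) holds, and (b) follows from (i). Since $V_k\subseteq V_j\subseteq V_i$, applying (ii) at the levels $k$, $j$, and $i$ in turn gives (c). ∎

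### 4.3 Logarithmic bounds

We fix a *mode*: either all trees are flat and we study $\mathrm{vc}$, or trees are arbitrary and we study $\mathrm{ld}$. We also fix a *scale*, which is $\lambda(\ell)=1$ or $\lambda(\ell)=\log(\ell+2)$.

A pair $(p,q)\in M\times M$ is *large* if the depth of $(p,q)$-trees on words of length $\ell$ is not bounded by any constant multiple of $\lambda(\ell)$. Let $\Pi$ be the set of large pairs. It is symmetric. It satisfies assumption 1 of Lemma 3, as witnessed by the leaves $11$ and $10$ of a tree of depth two.

**Lemma 5.** If the dimension is not $O(\lambda)$, then $\Pi$ contains a pair of distinct values.

*Proof.* Take $(1,0)$-trees of depth $n$ in $\mathcal C_\ell$ with $n/\lambda(\ell)\to\infty$. Color each entry by its value. Let $C_1$ consist of the values that map the initial state to an accepting state, and let $C_0=M\setminus C_1$. Lemma 4(b) gives trees of depth at least $\varepsilon n$ for pairs in $C_1\times C_0$. One pair occurs infinitely often, and it is large. ∎

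To find splits, we need critical positions that are not concentrated in one stretch of the words. A set of $K$ positions, called *cuts*, divides a word into $2K+1$ *blocks*: the $K$ single positions and the $K+1$ possibly empty *gaps* around them.

**Definition 5 (Spread pair).** Fix a proper pair $(p,q)$ and a side, left or right. In a $(p,q)$-tree, every leaf $w$ and level $i$ with $w_i=1$ determine a critical position, namely that of $(x_{w_{<i}},y_w)$.

The pair is *$m$-spread* if there is a sequence of $(p,q)$-trees, of depth $n$ on words of length $\ell$ with $n/\lambda(\ell)\to\infty$, each equipped with $O(1)$ cuts and a set $W$ of $2^{n-o(n)}$ leaves, such that the following holds. For every $w\in W$, one can *mark* at least $n/10$ levels with $w_i=1$ so that no gap contains the critical positions of more than $n/m$ marked levels.

**Lemma 6.** There is an $m$, depending only on $|M|$, with the following property. Suppose that $\mathcal A$ has no index pattern (for flat trees) or no search pattern (for arbitrary trees). Then every $m$-spread pair has a split on the given side.

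*Proof.* By Ramsey's theorem, there is an $r$ such that every coloring of the triples of an $r$-element set with $|M|^2$ colors has a homogeneous subset of size five. Let $m=20r^2$.

Consider a sequence as in Definition 5. We may assume that the number $K$ of cuts is constant. Shrinking $W$ by a constant factor, we may also assume that all its columns have the same letters at the cuts.

Color a pair of words by the tuple of its block values, an element of $M^{2K+1}$. Let $C_1$ and $C_0$ consist of the tuples with product $p$ and $q$, respectively. Apply Lemma 4 with $\gamma=1/20$ to obtain $w$, $I$, and the pairs $\pi_i$. At least $n/20$ levels of $I$ are marked.

Restricting the words of a $\pi_i$-tree to an interval of blocks gives a tree of the same depth on words of length at most $\ell$. There are finitely many pairs outside $\Pi$, and their trees have depth $O(\lambda(\ell))=o(n)$. So, far enough along the sequence, Lemma 4(b) implies:

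> (∗) For every $i\in I$ and every interval of blocks, the products of the two colors of $\pi_i$ over this interval form a pair in $\Pi$.

*Case 1: some marked $i\in I$ has its critical position at a cut.* By Lemma 4(a), both colors of $\pi_i$ occur in one row. All columns have the same letter at the cut, so both colors have the same value $u$ there. By (∗), the products before and after the cut give a split.

*Case 2: all these critical positions lie in gaps.* They occupy at least $m/20=r^2$ different gaps. By the Erdős–Szekeres theorem, there are $r$ marked levels in $I$ whose gaps are strictly increasing or strictly decreasing with the level. Number these gaps $G_1,\dots,G_r$ from left to right, and let $(P^k,Q^k)$ be the pair of the level that belongs to $G_k$.

For a color $Q$ and $i<j$, let $Q(i,j)$ be its product over the blocks from $G_i$ (included) to $G_j$ (excluded). Color each triple $i<j<k$ by $(Q^k(i,j),\,Q^i(j,k))$. Take a homogeneous set of five indices, rename them $1,\dots,5$, and let $(e,f)$ be its color. Both $e$ and $f$ are idempotent, because
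$$Q^4(1,3)=Q^4(1,2)\,Q^4(2,3),\qquad Q^1(2,4)=Q^1(2,3)\,Q^1(3,4).$$

By Lemma 4(c), there is a tree of depth three whose levels carry the pairs with indices $1,3,5$, in this order or in reverse. Restrict its words to the blocks from $G_2$ (included) to $G_4$ (excluded). Let $c_0$ and $c_1$ be the columns at the leaves $000$ and $010$. On the path to $c_j$, let $a'_j$, $b$, and $a_j$ be the rows for the indices $1$, $3$, and $5$.

The two paths share their first two rows. Hence $b$ is well defined, and $a_0=a_1$ or $a'_0=a'_1$. In a flat tree, both equalities hold. Moreover,
$$[a_j,c_j]=Q^5(2,4)=e,\qquad [a'_j,c_j]=Q^1(2,4)=f .$$
Let $u=[b,c_1]=P^3(2,4)$ and $v=[b,c_0]=Q^3(2,4)$. Since the relevant pattern is absent, Lemma 2(1) gives $euf=evf$.

Let $p_0,q_0$ be the products of $P^3,Q^3$ before $G_2$, and let $p_1,q_1$ be their products from $G_4$ on. Both pairs are in $\Pi$ by (∗). The product $q_0$ ends with $Q^3(1,2)=e$, and $q_1$ begins with $Q^3(4,5)=f$. Therefore
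$$p=p_0up_1,\qquad q=q_0vq_1=q_0\,evf\,q_1=q_0\,euf\,q_1=q_0uq_1 .$$
By Lemma 4(a), $P^3$ is the color of a pair of words with critical position in $G_3$. This gap lies in the middle part, so we have a split. ∎

We can now exclude all rates between logarithmic and linear.

**Lemma 7.** If $\mathcal A$ has no index pattern, then $\mathrm{vc}(\ell)=O(\log\ell)$. If $\mathcal A$ has no search pattern, then $\mathrm{ld}(\ell)=O(\log\ell)$.

*Proof.* Use the corresponding mode and $\lambda(\ell)=\log(\ell+2)$. We show that every proper pair $(p,q)$ is $m$-spread on both sides.

Take $(p,q)$-trees with $n/\lambda(\ell)\to\infty$. At least half of the leaves have at least $n/2$ ones. For such a leaf, mark all levels with $w_i=1$. List their critical positions in order, with multiplicity, and make every $\lceil n/m\rceil$-th entry a cut. This gives at most $m$ cuts, and each gap contains at most $n/m$ entries. There are at most $(\ell+1)^m=2^{o(n)}$ possible sets of cuts. Hence $2^{n-o(n)}$ leaves have the same set, as required.

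By Lemma 6, every proper pair has both splits. If the dimension were not $O(\lambda)$, then Lemmas 5 and 3 would give an index pattern, which is also a search pattern. ∎

### 4.4 Constant bounds

At the scale $\lambda=1$, we cannot afford to enumerate the sets of cuts. For the VC dimension, we instead show that critical positions are spread along columns or along rows.

**Lemma 8.** If $\mathcal A$ has neither an index pattern nor a dual index pattern, then $\mathrm{vc}$ is bounded.

*Proof.* Use flat trees and $\lambda=1$. A pair $(p,q)$ is now large if and only if every finite $0/1$ matrix can be realized by words, with value $p$ for $1$ and value $q$ for $0$. Thus, $\mathcal A$ and its transpose have the same monoid, the same set $\Pi$, and the same splits. By Lemmas 3, 5, and 6, it suffices to show that, for each side, every proper pair is $m$-spread for $\mathcal A$ or for its transpose.

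For $N\ge6$, realize the matrix of inner products of $\mathbb F_2^N$. At least a $0.49$ fraction of its entries are ones, and each of these has a critical position. Let $K=(20m)^2$. As in Lemma 7, choose at most $K$ cuts such that every gap contains the critical positions of at most a $1/K$ fraction of all entries.

Call a gap *heavy* for a row or column if it contains the critical positions of at least a $1/(2m)$ fraction of that row's or column's entries. Let $\rho_G$ and $\kappa_G$ be the fractions of rows and of columns for which the gap $G$ is heavy. Then $\sum_G\rho_G\le2m$ and $\sum_G\kappa_G\le2m$. By Cauchy–Schwarz, the fraction of entries whose critical position lies in a gap that is heavy for both their row and their column is at most
$$\sum_G\min\{1/K,\ \rho_G\kappa_G\}\ \le\ \frac1{\sqrt K}\sum_G\sqrt{\rho_G\kappa_G}\ \le\ \frac{2m}{\sqrt K}=\frac1{10}.$$

Call an entry *light* if it is a one and its critical position does not lie in a gap that is heavy for its column. After transposing if necessary, at least a $0.19$ fraction of all entries are light, for infinitely many $N$. Then at least a $0.04$ fraction of the columns consist of light entries to a fraction of at least $0.15$.

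Sample $n=\lfloor N/2\rfloor$ rows independently and uniformly. Call a column *good* if at least $n/10$ of its sampled entries are light, and at most $n/m$ of these have their critical position in any one gap. The number of gaps is bounded. So, by Chebyshev's inequality, each of the columns above is good with probability $1-o(1)$, uniformly over these columns. The sampled vectors are linearly independent with probability $1-o(1)$.

Hence, for large $N$, some linearly independent sample makes at least a $0.03$ fraction of all columns good. On this sample, every $w\in\{0,1\}^n$ is displayed by exactly a $2^{-n}$ fraction of the columns. Thus, the good columns display at least $0.03\cdot2^n$ strings. Let $W$ be the set of these strings. Form a flat tree on the sampled rows, using good columns at the leaves in $W$, and mark the light entries. This shows that $(p,q)$ is $m$-spread. ∎

For the Littlestone dimension, we work with ladders.

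**Lemma 9.** If $\mathcal A$ has no ladder pattern, then $\mathrm{ld}$ is bounded.

*Proof.* In this proof, let $\Pi$ be the set of pairs that have arbitrarily long ladders. Reversing the numbering shows that $\Pi$ is symmetric. The rows $x_1,x_3$ and the columns $y_4,y_2$ witness assumption 1 of Lemma 3. If $\mathrm{ld}$ is unbounded, then Proposition 1(2) and Ramsey's theorem give assumption 3. So it suffices to split every proper pair $(p,q)$.

Fix a side and take arbitrarily long $(p,q)$-ladders. For $i<j$, let $t(i,j)$ be the critical position of $(x_i,y_j)$. We repeatedly pass to subladders that are still arbitrarily long. Whenever finitely many outcomes are possible, we keep one that occurs for arbitrarily long ladders. By Ramsey's theorem, we may assume that comparing $t(i,j)$ with $t(k,l)$ has the same outcome for all $i<j<k<l$.

*Case 1: the outcome is equality.* After we delete the first two indices, $t$ is constant. We may assume that all rows have the same letter at this position, and likewise all columns. Let $u$ be the value of these letters. By Ramsey's theorem, we may assume that the values of $(x_i,y_j)$ before and after this position depend only on whether $i<j$ or $i>j$. These values form two pairs in $\Pi$, and we have a split.

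*Case 2: the outcome is strict.* Let $z_k=t(3k,3k+1)$. Keep only the rows and columns with index $3k+2$, and give them the new index $k$. The sequence $z_k$ is strictly monotone, and we reverse the numbering if it is decreasing. Now $[x_i,y_j]$ is $p$ for one of the orders $i<j$ and $i>j$, and $q$ for the other. If it is $p$, then its critical position lies strictly between $z_k$ and $z_l$ whenever $k<\min\{i,j\}$ and $\max\{i,j\}<l$.

Let *segment* $(k,l)$ consist of the positions $z_k+1,\dots,z_l$. We allow $k=-\infty$ and $l=\infty$ for prefixes and suffixes. By Ramsey's theorem, we may assume that the value of $(x_i,y_j)$ on segment $(k,l)$ depends only on the relative order of $i,j,k,l$. Choose indices
$$k_0<k_1<i<k_2<k_3<j<k_4<k_5,$$
leaving unused indices between them.

One of $(x_i,y_j)$ and $(x_j,y_i)$ has value $p$, and the other has value $q$. Cutting both after $z_{k_1}$ and after $z_{k_4}$ gives
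$$p=p_0up_1,\qquad q=q_0vq_1,$$
with the critical position in the middle part. The indices above $k_1$ form a $(p_0,q_0)$-ladder on the prefix, up to reversal. By homogeneity, such ladders exist in every length, so $(p_0,q_0)\in\Pi$. The indices below $k_4$ show in the same way that $(p_1,q_1)\in\Pi$. It remains to replace $v$ by $u$.

We define six words by restriction to segment $(k_1,k_2)$:

- $b$ and $d$ come from $x_i$ and $y_i$;
- $a$ and $c$ come from a row and a column with distinct indices above $k_2$ and overall value $q$;
- $a'$ and $c'$ come from a row and a column with distinct indices below $k_1$ and overall value $q$.

The values $e=[a,c]$, $f=[a',c']$, $e_1=[a',c]$, and $e_0=[a,c']$ are idempotent. Indeed, dividing the segment at $z_i$ gives two segments on which the relevant relative orders are unchanged.

Over the segments $(k_1,k_2)$, $(k_2,k_3)$, and $(k_3,k_4)$, the pairs $(x_i,y_j)$ and $(x_j,y_i)$ have the values
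$$[b,c]\,e_1\,[a',d]\qquad\text{and}\qquad[a,d]\,e_0\,[b,c'].$$
These are $u$ and $v$ in some order. Since there is no ladder pattern, Lemma 2(2) gives $euf=evf$. Finally, the pair with overall value $q$ has value $e$ on segment $(k_0,k_1)$ and value $f$ on segment $(k_4,k_5)$. Thus $q_0=q_0e$ and $q_1=fq_1$, and hence $q=q_0uq_1$. ∎

Together with the bound $\mathrm{vc}(\ell)\le\mathrm{ld}(\ell)\le\ell\log|\Gamma|$, Lemmas 1, 7, 8, and 9 prove our main result.

**Theorem 1.** Let $\mathcal A$ be a minimal deterministic automaton over $\Sigma\times\Gamma$. Then
$$\mathrm{vc}(\ell)=\begin{cases}\Theta(\ell)&\text{if $\mathcal A$ has an index pattern,}\\ \Theta(\log\ell)&\text{if it has a dual index pattern but no index pattern,}\\ O(1)&\text{otherwise,}\end{cases}$$
$$\mathrm{ld}(\ell)=\begin{cases}\Theta(\ell)&\text{if $\mathcal A$ has a search pattern,}\\ \Theta(\log\ell)&\text{if it has a ladder pattern but no search pattern,}\\ O(1)&\text{otherwise.}\end{cases}$$

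## 5 Decidability

In this section, we solve Problem 1 by searching for the patterns.

**Theorem 2.** For deterministic automata, the growth rates of $\mathrm{vc}$ and $\mathrm{ld}$ can be determined in polynomial time. In particular, the learnability problem is decidable in polynomial time.

*Proof.* Minimize the automaton, and let $S$ be its set of states. For each pattern, try all choices of its at most five states. It remains to decide whether at most seven words of a common length satisfy at most nine equations of the form $s[x,y]=s'$. This is a reachability question in a graph with at most $|S|^9$ vertices, in which an edge reads one letter of each word. Theorem 1 then gives the rates. ∎

For fixed $d$, the tuples of words that form a tree, or a flat tree, of depth $d$ are a regular language. Hence, if a dimension is bounded, we can also compute its maximum by testing $d=1,2,\dots$ for emptiness.

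Nondeterminism makes the problem harder, and an additional stack makes it undecidable.

**Corollary 1.** Both questions of the learnability problem are PSPACE-complete for nondeterministic finite automata. They are undecidable for nondeterministic pushdown automata.

*Proof.* For membership in PSPACE, represent the states of the minimal automaton by reachable sets of states, and guess the words of a pattern letter by letter. Testing whether two sets represent the same state is a language equivalence test, which is in PSPACE.

For the lower bounds, let $L\subseteq\Delta^*$, where $0,1\notin\Delta$. Let $\Sigma=\{0,1\}$ and $\Gamma=\Delta\cup\{0,1\}$. Accept $(x,y)$ if $y=y'z$ with $y'\in\Delta^*$ and $z\in\{0,1\}^*$, and either $y'\in L$ or the last $|z|$ bits of $x$ have odd inner product with $z$. If $L=\Delta^*$, every concept is constant. Otherwise, the class contains all parities on arbitrarily many bits. Universality of $L$ is PSPACE-hard for nondeterministic finite automata and undecidable for pushdown automata [13]. ∎

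### 5.1 Infinite words

A Büchi automaton over $\Sigma\times\Gamma$ defines a concept class with rows $\Sigma^\omega$ and columns $\Gamma^\omega$. Through binary expansions, this allows for real inputs and parameters. For instance, such automata can express ReLU networks with fixed rational weights [18], and can combine them with bitwise operations on inputs and parameters.

**Proposition 3 ([8]).** Given a Büchi automaton with language $L$, one can construct a finite automaton for $\{u\#v \mid v\text{ is nonempty and }uv^\omega\in L\}$, where $\#$ is a new letter.

**Corollary 2.** It is decidable whether the class defined by a Büchi automaton has finite VC dimension, and whether it has finite Littlestone dimension.

*Proof.* Apply Proposition 3 with the separator $(\#,\#)$, and reject all words that contain a letter with $\#$ in only one component. We claim that each dimension of the resulting classes $\mathcal C_\ell$ is bounded if and only if it is finite for the given class. Theorem 2 then applies.

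Suppose that the given class has a tree of depth $n$. The tuples of infinite words that form such a tree are a nonempty $\omega$-regular language. This language contains an ultimately periodic word, whose components have a common prefix length and a common period. Their encodings form a tree of depth $n$ in some $\mathcal C_\ell$.

Conversely, take a tree of depth $n\ge1$ in $\mathcal C_\ell$, and consider the subtree for the answer $1$ at the root. All its columns have their unique $\#$ at the same position as the root. So do all its rows, because each is accepted with one of these columns. Decoding the words gives a tree of depth $n-1$ in the given class. Both arguments also apply to flat trees. ∎

## 6 Conclusion

We classified the VC dimension and the Littlestone dimension of automatic concept classes. Each is bounded, logarithmic, or linear in the word length, and four patterns in the minimal automaton determine which case occurs. As a consequence, PAC learnability and online learnability are decidable in polynomial time for deterministic automata, are PSPACE-complete for nondeterministic ones, and remain decidable over infinite words. These results concern the numbers of examples and mistakes. They do not bound the running time of a learner, and we have not determined how the constants in Theorem 1 depend on the size of the automaton.
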